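\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Weyl}{\mathcal{W}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\divg}{\operatorname{div}}

\title{Strong Feller Property of Filtering Equations with Superlinear Polynomial Coefficients and Full Estimation Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the prior of a nonlinear filter be recognized from a later conditional density, once the observations have been discarded? We study this question in the weighted Sobolev spaces of Sun, Zhou and Yau. Suppose that the drift and the observation function are polynomials satisfying their coercivity condition with growth order $p\ge2$, and that the estimation algebra is the full Weyl algebra. We prove that two solutions of the Duncan--Mortensen--Zakai (DMZ) equation with nearby initial densities can be coupled so that, with high probability, they become exactly equal in finite time. If the signal does not explode, the filter is then strong Feller on the weighted space, in any dimension, although it is driven by finitely many Brownian motions. Consequently, no nonconstant function of the prior can be recovered from it with certainty. For scalar polynomial systems with a nonexplosive signal and a nonconstant observation function, we give a complete classification: the strong Feller property fails exactly for linear systems and for systems with a reflection symmetry. In particular, it holds for the cubic sensor.
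\end{abstract}

\section{Introduction}

Consider a signal $X$ in $\R^n$ and an observation $Y$ in $\R^m$ given by
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
dX_t&=f(X_t)\,dt+dV_t, & X_0&\sim\pi_0,\\
dY_t&=h(X_t)\,dt+dW_t, & Y_0&=0,
\end{aligned}\right.
\end{equation}
with $X_0$ and the standard Brownian motions $V,W$ mutually independent. Write $L=\frac12\Delta+f\cdot\nabla$. The density $\pi_t$ of $X_t$ given $(Y_s)_{s\le t}$ solves the Kushner--Stratonovich equation. It is obtained by normalizing the solution of the DMZ equation
\begin{equation}\label{eq:dmz}
d\sigma_t=L^*\sigma_t\,dt+\sigma_t\,h\cdot dY_t,\qquad\sigma_0=\pi_0,
\end{equation}
in which $Y$ is a Brownian motion under the reference measure \cite{BC}. The gauge transformation $u_t=e^{-Y_t\cdot h}\sigma_t$ of Clark and Davis \cite{Clark,Davis} leads to the robust DMZ equation
\begin{equation}\label{eq:rdmz}
\partial_tu=A(Y_t)u,\qquad A(y)=e^{-y\cdot h}Ae^{y\cdot h},\qquad A=L^*-\tfrac12|h|^2 .
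\end{equation}

Sun, Zhou and Yau \cite{SZY} solve these equations for coefficients of growth order $p\ge1$, using the weight $\exp(2\eta(1+|x|^2)^{(p+1)/2})$. Their theory treats the Kalman--Bucy filter ($p=1$) and polynomial sensors ($p\ge2$) in the same way, and it describes how $\pi_T$ is determined by the prior and the observation path. We ask a question in the opposite direction.
\begin{quote}
\emph{If only $\pi_T$ is kept, which properties of the prior can still be read from it?}
\end{quote}
In a linear system some can: $\pi_T$ is Gaussian if and only if $\pi_0$ is. One might expect this to be typical, since $m$ Brownian motions seem too few to conceal an arbitrary perturbation of a function of $n$ variables. The opposite behavior is the \emph{strong Feller property}, by which we mean that the law of the random density $\pi_T$ depends continuously on $\pi_0$ in total variation. This differs from filter stability, which compares two filters along one observation path as $T\to\infty$.

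Continuity of the law of the filter for weak convergence is well understood \cite{Kunita,BBK,KSY}. Finer properties involve the \emph{estimation algebra} $\mathcal E$, the Lie algebra generated by $A,h_1,\dots,h_m$. Hazewinkel and Marcus \cite{HM} found that for the cubic sensor, and for some other examples, $\mathcal E$ is the Weyl algebra $\Weyl_n$ of all differential operators with polynomial coefficients. This underlies the nonexistence of finite-dimensional filters for the cubic sensor \cite{HMS}. Ocone \cite{Ocone} used Malliavin calculus to obtain densities for finitely many of its conditional statistics. For general SPDEs with finite-dimensional noise, bracket conditions give densities of finite-dimensional projections and the \emph{asymptotic} strong Feller property \cite{HaiMat,GH}. These results do not compare the laws of the whole solution at a finite time. For linear equations with additive noise, the strong Feller property amounts to null controllability \cite{DZ}. Liu and Xiang recently proved it for a one-dimensional heat equation driven by a single Brownian motion, by the moment method \cite{LX1}, and related the asymptotic version to weak observability inequalities \cite{LX2}.

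In this paper $f$ and $h$ are polynomials. We assume the coercivity condition of \cite{SZY} with $p\ge2$, and that $\mathcal E=\Weyl_n$. We show that a small change of the prior in the weighted norm can then be compensated \emph{exactly}, with high probability, by a change of the observation path that barely affects its law (Theorem~\ref{thm:coupling}). For a nonexplosive signal the filter is therefore strong Feller, and no nonconstant function of the prior is almost surely determined by $\pi_T$ (Theorem~\ref{thm:feller}). For scalar polynomial systems with a nonexplosive signal and nonconstant $h$, we prove that $\mathcal E=\Weyl_1$ is also necessary, and we determine exactly when it holds (Theorem~\ref{thm:scalar}).

The growth order enters through the confining term in the G\aa rding inequality of \cite{SZY}. We show that perturbations of a Brownian observation path control all moments of order at most $K$ at a cost $e^{CK\log K}$. The confining term damps what remains at the rate $K^{2p/(p+1)}$, which exceeds $K\log K$ precisely when $p>1$. Balancing a control cost against dissipation is the idea of Lebeau and Robbiano \cite{LR}, and a similar distinction between harmonic and anharmonic oscillators is known for spatially distributed controls \cite{DM}. Our coupling uses a regularized inverse of the linearization, as in \cite{HaiMat}, inside a Newton-type scheme, as in \cite{KNS}. The bound on the cost requires a version of Norris' lemma \cite{Norris} for very long brackets, which we derive from the Carbery--Wright inequality \cite{CW}.

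Section~\ref{sec:framework} recalls the weighted framework and proves two estimates in it. Section~\ref{sec:obs} establishes an observability inequality for the robust DMZ equation, and Section~\ref{sec:feller} applies it to the DMZ and Kushner--Stratonovich equations. Section~\ref{sec:examples} contains the scalar classification, examples and counterexamples, and Section~\ref{sec:conclusion} concludes. The Norris-type inequality is proved in the Appendix.

\section{The robust DMZ equation in weighted spaces with $p\ge2$}\label{sec:framework}

We first fix the assumptions and record what is needed from \cite{SZY}. We then show that solutions become entire functions with improved decay, and deduce a Poincar\'e inequality.

\subsection{Weighted Sobolev spaces and assumptions}

Put $\jx=(1+|x|^2)^{1/2}$ and $\Psi=\jx^{p+1}$. The Hilbert spaces $H_\eta$ and $V_\eta$ have the norms
\[
\|v\|_\eta=\|e^{\eta\Psi}v\|_{L^2},\qquad
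\|v\|_{V_\eta}^2=\|\nabla v\|_\eta^2+\|\jx^pv\|_\eta^2 ,
\]
and $(\cdot,\cdot)_\eta$ is the inner product of $H_\eta$. Let $\mathcal P_\eta$ be the set of probability densities in $H_\eta$, with the topology of $H_\eta$. In Sections~\ref{sec:framework}--\ref{sec:feller} we assume the following.
\begin{itemize}
\item[(H1)] $f$ and $h$ are polynomial maps of degree at most $p$, where $p\ge2$ is an integer.
\item[(H2)] For some $\eta,\beta,C>0$,
\[
-\tfrac12\divg f-\tfrac12|h|^2+\eta f\cdot\nabla\Psi+\eta^2|\nabla\Psi|^2+\tfrac\eta2\Delta\Psi\le C-\beta\jx^{2p}.
\]
\item[(H3)] $\mathcal E=\Weyl_n$.
\end{itemize}
Condition (H1) implies assumption (A1) of \cite{SZY}, and (H2) is assumption (A2) there. The constants $C,c>0$ may depend on the system and on the bounds $M,B$ named in a statement. The \emph{degree} of a monomial $x^\alpha\partial^\gamma\in\Weyl_n$ is $|\alpha|+|\gamma|$, and its \emph{order} is $|\gamma|$.

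By \cite[Theorem 2.2]{SZY}, the form $a_y(u,v)=-(A(y)u,v)_\eta$ is bounded on $V_\eta$ and satisfies
\begin{equation}\label{eq:garding}
a_y(v,v)\ge c\|v\|_{V_\eta}^2-C\|v\|_\eta^2,\qquad |y|\le M .
\end{equation}
Replacing $\eta$ by a nearby $\eta'$ changes the left side of (H2) by $O(|\eta'-\eta|\jx^{2p})$. We can thus fix $\kappa>0$ such that \eqref{eq:garding} holds uniformly for weight parameters in $[\eta,\eta+\kappa]$.

By Lions' theorem \cite[Theorems 3.1 and A.1]{SZY}, equation \eqref{eq:rdmz} has a unique variational solution for every continuous path $Y$. We write it as $u_t=S^Y(t,s)u_s$, and we define $\sigma_t=e^{Y_t\cdot h}u_t$. For $t\le1$ and $\|Y\|_\infty\le M$, the norms of $u$ in $C([0,t];H_\eta)$ and $L^2(0,t;V_\eta)$ are at most $C\|u_0\|_\eta$. Under the same restrictions we have three standard consequences.
\begin{itemize}
\item[(P1)] The map $Y\mapsto S^Y(t,0)$ is $C^2$ from the supremum norm to the operator norm, with bounded derivatives. Its derivative in the direction $v$ is
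\[
\sum_i\int_0^tS^Y(t,s)\,\partial_{y_i}A(Y_s)\,S^Y(s,0)\,v^i(s)\,ds .
\]
This follows by a Neumann series, because $A(y):V_\eta\to V_\eta'$ is a quadratic polynomial in $y$.
\item[(P2)] The adjoint state $\phi_s=S^Y(t,s)^*\phi$ lies in $L^2(0,t;V_\eta)$, and $\frac d{ds}\|\phi_s\|_\eta^2=2a_{Y_s}(\phi_s,\phi_s)$.
\item[(P3)] Testing the equation with $e^{-2\eta\Psi}$ gives $|\int u_t\,dx-\int u_0\,dx|\le C\sqrt t\,\|u_0\|_\eta$.
\end{itemize}

\subsection{Smoothing and a Poincar\'e inequality}

\begin{lemma}\label{lem:smooth}
Let $\|Y\|_\infty\le M$, $\rho\ge1$ and $\rho^{1-p}\le t\le1$. Then, for every multi-index $\gamma$,
\[
\|\partial^\gamma u_t\|_{\eta+\kappa}\le\gamma!\,\rho^{-|\gamma|}e^{C\rho^{p+1}}\|u_0\|_\eta .
\]
\end{lemma}

\begin{proof}
By the energy estimate on $[0,t-\rho^{1-p}]$, we may assume that $t=\rho^{1-p}$. Put
\[
r(s)=\rho^ps,\qquad \eta(s)=\eta+\kappa\rho^{p-1}s,\qquad u^\gamma=r^{|\gamma|}\partial^\gamma u/\gamma! .
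\]
Write $A(Y_s)=\frac12\Delta+b\cdot\nabla+P$, where $b$ and $P$ are polynomials in $x$ of degrees at most $p$ and $2p$. Leibniz' rule gives
\begin{equation}\label{eq:system}
\partial_su^\gamma=A(Y_s)u^\gamma+\rho^p\sum_{i:\gamma_i>0}\partial_iu^{\gamma-e_i}
+\sum_{0\ne\alpha\le\gamma}\frac{r^{|\alpha|}}{\alpha!}\big(\partial^\alpha b\cdot\nabla+\partial^\alpha P\big)u^{\gamma-\alpha}.
\end{equation}
Only $|\alpha|\le2p$ contributes. Since $r\le\rho$, for $\alpha\ne0$ we have
\[
r^{|\alpha|}|\partial^\alpha b|\le C\rho(\rho+\jx)^{p-1},\qquad
r^{|\alpha|}|\partial^\alpha P|\le C\rho(\rho+\jx)^{2p-1}.
\]
Pair \eqref{eq:system} with $u^\gamma$ in $H_{\eta(s)}$ and sum over $|\gamma|\le k$. By the Cauchy--Schwarz inequality, the gradients in the two sums are absorbed by \eqref{eq:garding}. The remaining terms, including the derivative of the weight, have coefficients bounded by a multiple of
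\[
\rho^2(\rho+\jx)^{2p-2}+\rho(\rho+\jx)^{2p-1}+\rho^{p-1}\jx^{p+1}\le\varepsilon\jx^{2p}+C_\varepsilon\rho^{2p}.
\]
Here $\varepsilon>0$ is arbitrary, because $p+1<2p$. Hence $E_k=\sum_{|\gamma|\le k}\|u^\gamma\|_{\eta(s)}^2$ satisfies $E_k'\le C\rho^{2p}E_k$, with $C$ independent of $k$. As $E_k(0)=\|u_0\|_\eta^2$, Gronwall's inequality gives the claim.

It remains to justify the computation. After multiplication by $e^{(\eta(s)-\eta)\Psi}$, the system \eqref{eq:system} for $|\gamma|\le k$ has a bounded semi-coercive form, by the bounds above. Lions' theorem provides a solution which obeys the estimate. We identify it with $(u^\gamma)$ by induction on $|\gamma|$. For $\gamma=0$ this is uniqueness. For $\gamma_i>0$, the induction hypothesis gives $u^\gamma=(r/\gamma_i)\partial_iu^{\gamma-e_i}\in L^2(0,t;H_\eta)$. The difference $w$ of the two candidates lies in this space and solves \eqref{eq:rdmz} in distributions, with zero initial value. It is smooth in $x$ by local parabolic regularity. Take a cutoff $\chi_R=\chi(\cdot/R)$. In the energy identity for $\chi_Rw$, the commutator contributes a potential $O(|\nabla\chi_R|^2+\chi_R|\nabla\chi_R|\jx^p)$. Thus \eqref{eq:garding} yields $\|\chi_Rw_s\|_\eta^2\le CR^{-2}\int_0^t\|w\|_\eta^2$, and $w=0$.
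\end{proof}

Taking $\rho^{p+1}=k\ge2$ and using $(p-1)/(p+1)\ge1/3$, we obtain
\begin{equation}\label{eq:monomial}
\|x^\alpha\partial^\gamma u_t\|_\eta\le k^{Ck}\|u_0\|_\eta\qquad\text{for }|\alpha|+|\gamma|\le k,\quad k^{-1/3}\le t\le1 .
\end{equation}
The lemma also shows that $\sigma_t\in H_\eta$ for every $t$. Thus the solution of \eqref{eq:dmz} stays in the space of the prior, and not only in the buffered spaces of \cite{SZY}.

\begin{lemma}\label{lem:poincare}
Let $B\ge1$, and let $K$ be sufficiently large. Suppose that $\|u\|_\eta\le B$, that $\int u\,dx\ge\frac14$, and that
\[
\|\partial^\gamma u\|_{\eta+\kappa}\le\gamma!\,\rho^{-|\gamma|}e^{B\rho^{p+1}}\quad\text{for all $\gamma$ and all $\rho$ with }\rho^{p+1}\ge K^{9/10}.
\]
Then every $\phi\in V_\eta$ satisfies
\[
\|\phi\|_\eta\le CK^{-p/(p+1)}\|\phi\|_{V_\eta}+e^{CK}\mu,\qquad
\mu:=\max_{|\alpha|+|\gamma|\le K}|(\phi,x^\alpha\partial^\gamma u)_\eta| .
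\]
\end{lemma}

\begin{proof}
Let $R=c_0K^{1/(p+1)}$. The constants $C_1,C_2,C_3$ below do not depend on $c_0$, which is chosen after them. By Taylor's formula and the hypothesis with $\rho=4R$, the function $u$ is entire and
\begin{equation}\label{eq:shift}
\|u(\cdot+b)\|_{\eta+\kappa}\le2^ne^{B(4R)^{p+1}},\qquad b\in\mathbb C^n,\ |b|\le2R .
\end{equation}
Put $\psi(x)=(\int u)^{-1}\int_{|b|\le R}u(x+b)\,db$, with $b$ real. Then $\|\psi\|_\eta\le e^{C_1R^{p+1}}$. For $|x|\le R/2$ we have $|\psi(x)-1|\le4\int_{|y|\ge R/2}|u|\le e^{-cR^{p+1}}$.

We next build wave packets from $\psi$. Let $|x_0|\le R/4$, $|\omega|\le R^p$ and $\Lambda=C_2R^{p-1}$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $\{|x|\le\frac18\}$ and supported in $\{|x|\le\frac14\}$. Set
\begin{align*}
q(x)&=-\eta\Psi(x_0)-\eta\nabla\Psi(x_0)\cdot(x-x_0)-\Lambda|x-x_0|^2-i\omega\cdot x,\\
\Gamma(x)&=\chi\big((x-x_0)/R\big)\,e^{\eta\Psi(x)+\operatorname{Re}q(x)} .
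\end{align*}
The function $\Psi$ is convex, and its Hessian is $O(R^{p-1})$ on $\{|x|\le R/2\}$. For large $C_2$ we therefore have
\begin{equation}\label{eq:Gamma}
\begin{gathered}
\mathbf 1_{\{|x-x_0|\le R/8\}}e^{-\Lambda|x-x_0|^2}\le\Gamma\le e^{-\Lambda|x-x_0|^2/2},\\
|\nabla\Gamma|\le C(1+\Lambda|x-x_0|)e^{-\Lambda|x-x_0|^2/2},
\end{gathered}
\end{equation}
and also $\operatorname{Re}q\le-(C_1+1)R^{p+1}$ for $|x-x_0|\ge R/8$. Treating this region and its complement separately, we find
\begin{equation}\label{eq:packet}
\big\|e^{\eta\Psi+q}\psi-\Gamma e^{-i\omega\cdot x}\big\|_{L^2}\le e^{-cR^{p+1}} .
\end{equation}

Since $p+1>2$, we have $2|q|\le CR^{p-1}(R+|x|)^2\le\kappa\Psi+CR^{p+1}$. By \eqref{eq:shift}, for $|b|\le R$ the holomorphic function $z\mapsto e^{zq}u(\cdot+zb)$ has $H_\eta$-norm at most $e^{C_3R^{p+1}}$ on $\{|z|<2\}$. With $J=\lfloor K/2\rfloor$, Cauchy's estimates give
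\[
\Big\|e^qu(\cdot+b)-\sum_{j+k\le J}\frac{q^j(b\cdot\nabla)^k}{j!\,k!}\,u\Big\|_\eta\le2^{-J}e^{C_3R^{p+1}}\le e^{-R^{p+1}},
\]
provided that $c_0$ is small. The operator in the sum has degree at most $K$, and the moduli of its coefficients sum to at most $e^{CK}$. Integrate over $b$ and use \eqref{eq:packet}. With $\Phi=e^{\eta\Psi}\phi$, the result is
\[
\Big|\int\Phi\,\Gamma\,e^{-i\omega\cdot x}dx\Big|\le\varepsilon:=e^{-cK}\|\phi\|_\eta+e^{CK}\mu,\qquad|\omega|\le R^p .
\]
By Plancherel's theorem, $\|\Phi\Gamma\|_{L^2}^2\le R^{-2p}\|\nabla(\Phi\Gamma)\|_{L^2}^2+CR^{pn}\varepsilon^2$. Multiply this by $\Lambda^{n/2}$, integrate over $|x_0|\le R/4$, and use \eqref{eq:Gamma}:
\[
\int_{|x|\le R/8}\Phi^2\,dx\le CR^{-2p}\big(\|\nabla\Phi\|_{L^2}^2+\Lambda\|\phi\|_\eta^2\big)+R^C\varepsilon^2 .
\]
Finally, $\|\nabla\Phi\|_{L^2}\le C\|\phi\|_{V_\eta}$ and $\int_{|x|>R/8}\Phi^2\le CR^{-2p}\|\phi\|_{V_\eta}^2$. The terms containing $\|\phi\|_\eta^2$ on the right are absorbed for large $K$.
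\end{proof}

\section{Observability of the robust DMZ equation along Brownian paths}\label{sec:obs}

This section shows, in dual form, that a variation of the initial value is almost reproduced by a variation of the observation path. We start by making (H3) quantitative. On $\Weyl_n$ define
\[
\sa D=[D,A],\qquad \sbb_iD=[D,h_i],\qquad\text{and put}\quad\xi_i=[A,h_i].
\]
A \emph{word} $w$ is a product of the letters $\sa,\sbb_1,\dots,\sbb_m$, and $|w|$ is its length. The $\sbb_i$ commute and lower the order, while $\sa$ raises it by at most one. We have $e^{y\cdot\sbb}D=e^{-y\cdot h}De^{y\cdot h}$, and hence $\partial_{y_i}A(y)=e^{y\cdot\sbb}\xi_i$.

\begin{lemma}\label{lem:words}
For $K\ge2$, every monomial of degree at most $K$ can be written as $\sum c_{w,i}\,w\xi_i$, with $|w|\le CK$ and $\sum|c_{w,i}|\le K^{CK}$.
\end{lemma}

\begin{proof}
The span of all $w\xi_i$ is an ideal of $\mathcal E$, modulo which the generators of $\mathcal E$ commute. It therefore contains $[\Weyl_n,\Weyl_n]$, which equals $\Weyl_n$ because $[\partial_1,\cdot]$ is onto. This settles the monomials of degree at most $2n$.

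By (H3) and the Jacobi identity, the maps $[\cdot,x_i^3]$ and $[\cdot,\partial_i^3]$ are fixed linear combinations of words. A monomial $x^\alpha\partial^\gamma$ of degree $k>2n$ has some $\alpha_i\ge2$ or some $\gamma_i\ge2$. Accordingly, one of the identities
\[
[x^{\alpha-2e_i}\partial^{\gamma+e_i},x_i^3]=3(\gamma_i+1)x^\alpha\partial^\gamma+\cdots,\qquad
[\partial_i^3,x^{\alpha+e_i}\partial^{\gamma-2e_i}]=3(\alpha_i+1)x^\alpha\partial^\gamma+\cdots
\]
applies. The dots stand for at most two monomials of degree less than $k$, with coefficients $O(k^3)$. Passing from degree $k-1$ to degree $k$ thus adds at most $C$ to the length, and multiplies the sum of the coefficients by at most $Ck^3$.
\end{proof}

Let $\mathcal K_B=\{u\in H_\eta:\|u\|_\eta\le B,\ \int u\,dx\ge\frac12\}$.

\begin{theorem}[Observability inequality]\label{thm:obs}
Assume \textup{(H1)--(H3)} and let $B\ge1$. There is $C_0$ such that, for every large integer $N$ and for $t=N^{-1/4}$, one can find
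\begin{itemize}
\item functions $v_1,\dots,v_d:[0,t]\to\R^m$ with $d\le N^{C_0N}$, which vanish at $0$ and $t$, are orthonormal in the Cameron--Martin space, and satisfy $\|\sum z_jv_j\|_\infty\le|z|$;
\item a Borel set $\Omega_N$ of paths on $[0,t]$, of Wiener measure at least $1-e^{-N^2}$,
\end{itemize}
with the following property. Let $Y-Y_0\in\Omega_N$, $\|Y\|_\infty\le1$ and $u_0\in\mathcal K_B$. Let $\mathcal B:\R^d\to H_\eta$ be the derivative at $z=0$ of $z\mapsto S^{Y+\sum z_jv_j}(t,0)u_0$. Then
\begin{equation}\label{eq:obs}
\|S^Y(t,0)^*\phi\|_\eta\le N^{C_0N}|\mathcal B^*\phi|+N^{-N}\|\phi\|_\eta\qquad\text{for all }\phi\in H_\eta .
\end{equation}
\end{theorem}

\begin{proof}
Let $\|\phi\|_\eta=1$ and $\phi_s=S^Y(t,s)^*\phi$. For $s\in[t/2,t]$ and $D\in\Weyl_n$, set
\[
\lambda_s(D)=\big(\phi_s,(e^{Y_s\cdot\sbb}D)u_s\big)_\eta,\qquad
\mathfrak m=\max_i\max_{t/2\le s\le t}|\lambda_s(\xi_i)| .
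\]

\emph{Step 1: expansion in brackets.}
The operator $\xi_i$ has order at most one. A word with $k$ letters $\sa$ therefore annihilates $\xi_i$ unless its length is at most $2k+1$. A letter raises the degree of an operator by at most $2p$, and multiplies the sum of the moduli of its coefficients by at most $C(1+\text{degree})^{2p}$. Hence \eqref{eq:monomial} gives
\begin{equation}\label{eq:wordbound}
|\lambda_s(w\xi_i)|\le N^{CN}\qquad\text{if $w$ has at most $N$ letters }\sa .
\end{equation}
For fixed $D$, the function $Du_s$ solves \eqref{eq:rdmz} with the source $[D,A(Y_s)]u_s$. Thus $\frac d{ds}(\phi_s,Du_s)_\eta=(\phi_s,[D,A(Y_s)]u_s)_\eta$. Applying this to $e^{Y_r\cdot\sbb}D$ with $r$ fixed, we get
\begin{equation}\label{eq:mild}
\lambda_r(D)=\lambda_s\big(e^{(Y_r-Y_s)\cdot\sbb}D\big)+\int_s^r\lambda_q\big(\sa\,e^{(Y_r-Y_q)\cdot\sbb}D\big)\,dq .
\end{equation}
Iterate this identity $N$ times and bound the last term by \eqref{eq:wordbound}. With $Z_q=Y_{s+q}-Y_s$,
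\begin{equation}\label{eq:taylor}
\Big|\lambda_{s+r}(\xi_i)-\sum_{k<N}\lambda_s(G_r^{(k)}\xi_i)\Big|\le N^{CN}r^N,
\end{equation}
where $G_r^{(0)}=e^{Z_r\cdot\sbb}$ and
\begin{equation}\label{eq:G}
G_r^{(k)}=\int_{0<q_1<\dots<q_k<r}e^{Z_{q_1}\cdot\sbb}\,\sa\,e^{(Z_{q_2}-Z_{q_1})\cdot\sbb}\cdots\sa\,e^{(Z_r-Z_{q_k})\cdot\sbb}\,dq .
\end{equation}

\emph{Step 2: good times.}
Let $E_k$ be the span of the $w\xi_i$ in which $w$ has exactly $k$ letters $\sa$. Let $E$ be the external direct sum of $E_0,\dots,E_{N-1}$, so that $\dim E\le N^C$. Let $\sbb_i$ act on each summand, and let $\sa$ map $E_k$ to $E_{k+1}$ and $E_{N-1}$ to zero. All products of $2N$ letters vanish on $E$.

For $0<\tau<t/4$, apply Theorem~\ref{thm:norris} to $E$ with the maps $\tau\sa$ and $\sqrt\tau\,\sbb_i$. Call $s\in[t/2,t-\tau]$ \emph{good} if the path $r\mapsto\tau^{-1/2}(Y_{s+\tau r}-Y_s)$ belongs to the set given by that theorem. Its conclusion holds for all linear forms at once. We may therefore apply it to the form induced on $E$ by $\lambda_s$, although $\lambda_s$ depends on the future of $Y$. Together with \eqref{eq:taylor}, it gives at each good time
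\[
\tau^{|w|}|\lambda_s(w\xi_i)|\le N^{CN}(\mathfrak m+\tau^N),\qquad|w|<N .
\]
Take $K=\lfloor cN\rfloor$ with $c$ small. For $|\alpha|+|\gamma|\le K$, Lemma~\ref{lem:words} expresses $e^{-Y_s\cdot\sbb}(x^\alpha\partial^\gamma)$ through words of length at most $N/2$, since the exponential series stops at order $K$. Hence
\[
|(\phi_s,x^\alpha\partial^\gamma u_s)_\eta|\le N^{C_1N}\big(\tau^{-N/2}\mathfrak m+\tau^{N/2}\big),
\]
with $C_1$ independent of $\tau$. Choose $\tau=N^{-2C_1-6}$.

Since $K^{-3/10}\le t/2$, Lemma~\ref{lem:smooth} and (P3) show that $u_s$ satisfies the hypotheses of Lemma~\ref{lem:poincare}, with a larger constant in place of $B$. As $p/(p+1)\ge2/3$, almost every good time satisfies
\begin{equation}\label{eq:goodtime}
\|\phi_s\|_\eta\le CN^{-2/3}\|\phi_s\|_{V_\eta}+\varrho,\qquad\varrho:=N^{CN}\mathfrak m+N^{-2N}.
\end{equation}

Under Wiener measure, each time is good with probability at least $\frac12$. Consider the intervals $t/2+[2j\tau,(2j+1)\tau]$ for $0\le j<J=\lfloor t/(4\tau)\rfloor$. The proportions of good times in these intervals are independent. By Hoeffding's inequality, the good times have measure at least $J\tau/4\ge t/20$, outside an event of probability $e^{-J/8}\le\frac12e^{-N^2}$. This lower bound is the first condition defining $\Omega_N$.

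\emph{Step 3: dissipation.}
If $\|\phi_s\|_\eta\le2\varrho$ for some $s$, then $\|\phi_0\|_\eta\le C\varrho$. Otherwise \eqref{eq:goodtime}, (P2) and \eqref{eq:garding} give
\[
\frac d{ds}\|\phi_s\|_\eta^2\ge\big(cN^{4/3}\mathbf 1_{\{s\text{ good}\}}-C\big)\|\phi_s\|_\eta^2,
\]
and then $\|\phi_0\|_\eta\le C\exp(-cN^{13/12})\le N^{-2N}$. In both cases,
\begin{equation}\label{eq:supobs}
\|\phi_0\|_\eta\le N^{CN}\mathfrak m+CN^{-2N}.
\end{equation}

\emph{Step 4: finitely many controls.}
Divide $[t/2,t]$ into $N^{C_2N}$ cells of equal length $\ell$, where $C_2$ is a large integer. For each cell and each coordinate of $\R^m$, take the tent function with slopes $\pm\ell^{-1/2}$ supported on that cell. These are the functions $v_j$, and each tent has integral $\ell^{3/2}/4$. By (P1), $(\mathcal B^*\phi)_j=\sum_i\int\lambda_s(\xi_i)v_j^i(s)\,ds$.

The second condition defining $\Omega_N$ is that $Y$ oscillates by at most $\ell^{1/4}$ on every cell. It fails with probability at most $C\ell^{-1}\exp(-c\ell^{-1/2})\le\frac12e^{-N^2}$. When it holds, \eqref{eq:mild} and \eqref{eq:wordbound} show that $\lambda_s(\xi_i)$ oscillates by at most $N^{CN}\ell^{1/4}$ on every cell. Therefore
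\[
\mathfrak m\le4\ell^{-3/2}|\mathcal B^*\phi|+N^{CN}\ell^{1/4}.
\]
For large $C_2$, this and \eqref{eq:supobs} give \eqref{eq:obs}.
\end{proof}

\section{Exact Coupling, DMZ Equation and Kushner--Stratonovich Equation}\label{sec:feller}

We now use Theorem~\ref{thm:obs} on a sequence of time intervals of finite total length. This gives a coupling for the DMZ equation under the reference measure, which we then transfer to the filter.

\subsection{Exact coupling for the DMZ equation}

\begin{theorem}\label{thm:coupling}
Assume \textup{(H1)--(H3)}, and let $T,B_0>0$. There are $C,c>0$ with the following property. Let $u_0,u_0'\in H_\eta$ satisfy
\[
\int u_0\,dx=1,\qquad\|u_0\|_\eta\le B_0,\qquad\|u_0'-u_0\|_\eta\le\varepsilon<1 .
\]
Then there are standard Brownian motions $Y,Y'$ on one probability space such that the corresponding solutions $\sigma,\sigma'$ of \eqref{eq:dmz}, started at $u_0,u_0'$, satisfy
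\[
\Prob\big(Y_t=Y_t'\text{ and }\sigma_t=\sigma_t'\text{ for all }t\ge T\big)\ge1-C\exp\big(-c(\log\tfrac1\varepsilon)^{1/5}\big).
\]
\end{theorem}

Each of $Y$ and $Y'$ is a Brownian motion in its own filtration. The coupling is not claimed to be adapted to a common one.

\begin{proof}
We may assume that $\varepsilon$ is small. Choose $B\ge1$ such that $\|u_s\|_\eta\le B$ whenever $s\le1$ and $|Y|\le1$ on $[0,s]$. Take $C_0$ from Theorem~\ref{thm:obs}, and put $\theta=1/(20(C_0+1))$.

\emph{Step 1: one correction.}
Let $N$ be the largest integer with $\delta:=N^{-N}\ge\varepsilon^\theta$. Put $t=N^{-1/4}$ and $\nu=\delta^{C_0+1}$. For small $\varepsilon$,
\begin{equation}\label{eq:parameters}
N\ge(\log\tfrac1\varepsilon)^{4/5},\qquad\delta\le\varepsilon^{2\theta/3},\qquad d\le\nu^{-1}\le\varepsilon^{-1/20}.
\end{equation}
Let $u\in\mathcal K_B$ and $\|u'-u\|_\eta\le\varepsilon$. Let $Y$ be a Brownian motion on $[0,t]$ with any fixed starting point. Write $S=S^Y(t,0)$, and let $\mathcal B$ be associated with $Y$ and $u$. Define
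\[
\zeta(Y)=-\chi(\|Y\|_\infty)\,\mathcal B^*(\mathcal B\mathcal B^*+\nu^2)^{-1}S(u'-u),\qquad
\widetilde Y=Y+\sum_j\zeta_j(Y)v_j,
\]
where $\chi$ is a Lipschitz cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. By (P1), $|\zeta|\le C\varepsilon/\nu$, and $\zeta$ has Lipschitz constant at most $C\varepsilon/\nu^4$.

Suppose that $Y-Y_0\in\Omega_N$ and $\|Y\|_\infty\le1$. Then
\[
S(u'-u)+\mathcal B\zeta=\Pi S(u'-u),\qquad\Pi:=\nu^2(\mathcal B\mathcal B^*+\nu^2)^{-1}.
\]
Since $\|\Pi\|\le1$ and $\|\mathcal B^*\Pi\|\le\nu$, inequality \eqref{eq:obs} gives $\|\Pi S\|=\|S^*\Pi\|\le\delta^{-C_0}\nu+\delta=2\delta$. By (P1) and Taylor's formula,
\begin{equation}\label{eq:contract}
\|S^{\widetilde Y}(t,0)u'-S^Y(t,0)u\|_\eta\le2\delta\varepsilon+C\varepsilon^2\nu^{-2}\le\varepsilon^{1+\theta/2}.
\end{equation}

\emph{Step 2: the law of the corrected path.}
Write $Y=Y^\perp+\sum z_jv_j$, where $z$ is a standard Gaussian vector in $\R^d$, independent of $Y^\perp$. Given $Y^\perp$, the correction is the map $z\mapsto z+\zeta(z)$. Both $|\zeta|$ and its Lipschitz constant are at most $\varsigma=C\varepsilon/\nu^4$, and $d\varsigma\le C\varepsilon^{3/4}$. The map is thus a bi-Lipschitz bijection, whose Jacobian is $1+O(d\varsigma)$. The change of variables formula gives
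\begin{equation}\label{eq:tv}
d_{\rm TV}\big(\operatorname{Law}\widetilde Y,\operatorname{Law}Y\big)\le\E\big|1-e^{-z\cdot\zeta-|\zeta|^2/2}\det(I+\nabla_z\zeta)\big|\le Cd\varsigma\le C\varepsilon^{3/4}.
\end{equation}

\emph{Step 3: iteration.}
Put $\varepsilon_k=\varepsilon^{(1+\theta/2)^k}$, and let $N_k$ be the integer associated with $\varepsilon_k$ in Step~1. Let $t_0=0$ and $t_{k+1}=t_k+N_k^{-1/4}$. By \eqref{eq:parameters},
\[
t_\infty:=\lim t_k\le C(\log\tfrac1\varepsilon)^{-1/5}\le\min(T,1).
\]
Given a standard Brownian motion $Y$, we construct $\widetilde Y$ successively on the intervals $[t_k,t_{k+1}]$. Write $u_s=S^Y(s,0)u_0$ and $\widetilde u_s=S^{\widetilde Y}(s,0)u_0'$. If
\begin{equation}\label{eq:induction}
u_{t_k}\in\mathcal K_B\qquad\text{and}\qquad\|\widetilde u_{t_k}-u_{t_k}\|_\eta\le\varepsilon_k,
\end{equation}
apply the correction of Step~1 on $[t_k,t_{k+1}]$, with $\varepsilon_k$ in place of $\varepsilon$. Otherwise make no correction there. The corrections vanish at the times $t_k$ and tend to zero uniformly. Setting $\widetilde Y=Y$ on $[t_\infty,\infty)$ thus gives a continuous path.

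Consider the event that $|Y|\le1$ on $[0,t_\infty]$ and that, for every $k$, the increments of $Y$ on $[t_k,t_{k+1}]$ lie in $\Omega_{N_k}$. Its complement has probability at most
\[
Ce^{-c/t_\infty}+\sum_ke^{-N_k^2}\le C\exp\big(-c(\log\tfrac1\varepsilon)^{1/5}\big).
\]
On this event, (P3) and \eqref{eq:contract} give \eqref{eq:induction} for all $k$. Both solutions are continuous in $H_\eta$, so $\widetilde u_{t_\infty}=u_{t_\infty}$. By uniqueness they agree at all later times.

Condition on $Y|_{[0,t_k]}$ and apply \eqref{eq:tv}. This shows that adding the $k$th correction to the earlier ones changes the law of the whole path by at most $C\varepsilon_k^{3/4}$. Total variation is lower semicontinuous for weak convergence, so the law of $\widetilde Y$ is within $C\varepsilon^{3/4}$ of Wiener measure. On an enlarged probability space there is then a Brownian motion $Y'$ with $\Prob(Y'\ne\widetilde Y)\le C\varepsilon^{3/4}$. Since $\sigma_t=e^{Y_t\cdot h}u_t$, the pair $(Y,Y')$ has the required property.
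\end{proof}

\subsection{Strong Feller property of the Kushner--Stratonovich equation}

Condition (H2) permits an explosive signal, for instance when $f=h=x^3$. To speak of the filter we now exclude explosion.

For a prior in $\mathcal P_\eta$, the function $\sigma_t$ is then the unnormalized conditional density. To see this, kill the signal when it leaves a ball. By the theory for bounded coefficients \cite{Pardoux}, the gauge transform of the resulting unnormalized density solves \eqref{eq:rdmz} with Dirichlet boundary conditions. These solutions increase with the radius and satisfy the energy estimate uniformly, so their limit is the variational solution.

Write $\sigma_T(1)=\int\sigma_T\,dx$. By the Kallianpur--Striebel formula \cite{BC}, $\pi_T=\sigma_T/\sigma_T(1)\in\mathcal P_\eta$, and $\sigma_T(1)>0$ is the density of the law of $Y|_{[0,T]}$ with respect to Wiener measure. The law of $\pi_T$ in the model \eqref{eq:model} is therefore
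\begin{equation}\label{eq:kernel}
\mathsf P_T(\pi_0,\cdot)=\E\big[\sigma_T(1)\,\mathbf 1_{\{\pi_T\in\,\cdot\,\}}\big],
\end{equation}
where $\E$ refers to Wiener measure.

\begin{theorem}\label{thm:feller}
Assume \textup{(H1)--(H3)} and that the signal does not explode. Let $T>0$.
\begin{enumerate}
\item[\textup{(i)}] The map $\pi_0\mapsto\mathsf P_T(\pi_0,\cdot)$ is continuous on $\mathcal P_\eta$ in total variation.
\item[\textup{(ii)}] Let $\Phi$ be a real Borel function on $\mathcal P_\eta$. Suppose that for every prior $\pi_0\in\mathcal P_\eta$ there is a number $\vartheta(\pi_0)$ with $\Phi(\pi_T)=\vartheta(\pi_0)$ almost surely. Then $\vartheta$ is constant.
\item[\textup{(iii)}] Fix $\pi_0\in\mathcal P_\eta$ and $0<s<T$. A real random variable that is almost surely both a Borel function of $Y|_{[0,s]}$ and a Borel function of $\pi_T$ has a purely atomic law. In particular, $\pi_T$ does not determine $Y_s$.
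\end{enumerate}
\end{theorem}

\begin{proof}
(i) Couple the solutions started at $\pi_0$ and $\pi_0'$ by Theorem~\ref{thm:coupling}. By \eqref{eq:kernel}, the distance between the two laws is at most $\E[\sigma_T(1)\mathbf 1_{\{\sigma_T\ne\sigma_T'\}}]$. The variable $\sigma_T(1)$ has a fixed integrable law, and the probability of the event tends to zero as $\pi_0'\to\pi_0$.

(ii) Priors with different values of $\vartheta$ give mutually singular laws. By (i), $\vartheta$ is locally constant. It is constant because $\mathcal P_\eta$ is convex.

(iii) We may work under the equivalent Wiener measure. Given $Y|_{[0,s]}$, the density $\pi_T$ is the normalized solution at time $T-s$, started at $\pi_s\in\mathcal P_\eta$ and driven by an independent Brownian motion. By Theorem~\ref{thm:coupling} and separability, $\mathcal P_\eta$ is covered by countably many balls, within each of which no two of these conditional laws are singular. The random variable is almost surely constant on the event that $\pi_s$ lies in a given ball.
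\end{proof}

\section{Conditions for the Strong Feller Property: Classification and Examples}\label{sec:examples}

For scalar systems, the condition (H3) turns out to be necessary, and it can be checked by inspection. We prove this first, and then give examples in all dimensions and the two counterexamples.

Let $n=m=1$, and let $f,h$ be real polynomials with $h$ nonconstant. Put $p=\max(\deg f,\deg h)$. By Feller's test, the signal is nonexplosive exactly when $\deg f\le1$, or $f$ has odd degree and a negative leading coefficient. In that case (H2) holds for small $\eta$. Indeed, if $f_p,h_p$ are the coefficients of $x^p$, the leading part of its left side is
\[
\big(-\tfrac12h_p^2+\eta(p+1)f_p(\operatorname{sgn}x)^{p+1}+\eta^2(p+1)^2\big)|x|^{2p},
\]
and either $h_p\ne0$, or $p$ is odd and $f_p<0$. Fix such an $\eta$. To include $p=1$, we regard the law of $\pi_T$ as a measure on $L^1(\R)$.

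\begin{theorem}[Classification of scalar polynomial systems]\label{thm:scalar}
Consider a scalar polynomial system with a nonexplosive signal and nonconstant $h$, and let $T>0$. The following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] The law of $\pi_T$ depends continuously on $\pi_0\in\mathcal P_\eta$ in total variation.
\item[\textup{(b)}] $\mathcal E=\Weyl_1$.
\item[\textup{(c)}] $p\ge2$, and there is no point about which both $h$ and $f'+f^2$ are even.
\end{enumerate}
\end{theorem}

\begin{proof}
If $p=1$, all elements of $\mathcal E$ have degree at most two. Hence (b) forces $p\ge2$, and it implies (a) by Theorem~\ref{thm:feller}. Examples~\ref{ex:linear} and~\ref{ex:symmetric} below show that (a) implies (c). We prove that (c) implies (b).

Conjugation by $\exp\int f$ is an automorphism of $\Weyl_1$ that fixes $h$. We may therefore take
\[
A=\tfrac12\partial^2-Q,\qquad Q=\tfrac12(f'+f^2+h^2),\qquad\deg Q=2p\ge4 .
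\]
Let $\mathcal F=\mathcal E\cap\R[x]$. For a polynomial $c$, put $D_c=c\partial+c'/2$. Then
\[
[A,g]=D_{g'},\qquad[D_c,g]=cg',\qquad[D_c,D_e]=D_{ce'-c'e}.
\]
In particular, $g'k'\in\mathcal F$ whenever $g,k\in\mathcal F$.

\emph{Step 1: if $\mathcal F$ has finite codimension in $\R[x]$, then $\mathcal E=\Weyl_1$.}
In this case $\mathcal F$ contains a polynomial of each degree $\ge d_0$, for some $d_0$. The operator $(\ad A)^jg$ has order at most $j$, and its coefficient of $\partial^j$ is $g^{(j)}$. The leading coefficients of the elements of $\mathcal E$ of order $j$ thus take every degree $\ge\max(d_0-j,0)$. Hence $\mathcal E$ has finite codimension in $\Weyl_1$.

We now use an argument of Herstein \cite{Herstein}. The space $\mathcal N=\{D:[D,\Weyl_1]\subset\mathcal E\}$ is an associative algebra, because $[DD',G]=[D,D'G]+[D',GD]$. It contains the kernel of the adjoint action of $\mathcal E$ on $\Weyl_1/\mathcal E$, so it has finite codimension. The kernel of the left action of $\mathcal N$ on $\Weyl_1/\mathcal N$ is then a right ideal of $\Weyl_1$ of finite codimension, contained in $\mathcal N$. But $\Weyl_1$ has no nonzero finite-dimensional module, as one sees by taking the trace of $[\partial,x]=1$. Thus $\mathcal N=\Weyl_1$, and $\mathcal E\supset[\Weyl_1,\Weyl_1]=\Weyl_1$.

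From now on we suppose that $\mathcal F$ has infinite codimension, and we derive a contradiction. For $g\in\mathcal F$ write $\delta=g'\partial$, $y=g''$ and $y_1=\delta y=g'g'''$.

\emph{Step 2: every $g\in\mathcal F$ of degree at least three belongs to
\[
\mathcal S(x_0,d):=\R+(x-x_0)^2\,\R[(x-x_0)^d]
\]
for some prime $d$, where $x_0$ is the mean of the roots of $g'$.}

The space $\mathcal F$ contains $g'^2$ and $\delta(g'^2)=2g'^2y$. It is invariant under $\delta$ and under $y\delta=\frac12(g'^2)'\partial$. The identity
\[
j\,y\delta(g'^2y^{j-1})-(j-1)\,\delta(g'^2y^j)=2g'^2y^{j+1}
\]
shows by induction that $g'^2\R[y]\subset\mathcal F$. Next, $\delta(yk)-y\delta k=y_1k$ for every $k$. Induction on the power of $y_1$ gives $g'^2\R[y,y_1]\subset\mathcal F$.

By L\"uroth's theorem, a subfield of $\R(x)$ that contains $\R$ and a nonconstant polynomial is generated by a polynomial \cite{Schinzel}. So $\R(y,y_1)=\R(z)$ for a polynomial $z$. Suppose that $\deg z=1$. Then $\R[x]$ is a finite $\R[y,y_1]$-module with the same field of fractions, so $\R[y,y_1]$ contains a nonzero ideal of $\R[x]$. This would make the codimension of $\mathcal F$ finite.

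Hence $\deg z$ has a prime factor $d$. Let $\omega=e^{2\pi i/d}$. Near infinity there is a holomorphic function $\varphi(x)=\omega x+O(1)$ with $z\circ\varphi=z$, and it also preserves $y$ and $y_1$. Differentiating $g''\circ\varphi=g''$ and comparing with $y_1\circ\varphi=y_1$, we get $g'\circ\varphi=\varphi'g'$. A second differentiation gives $\varphi''=0$. So $\varphi(x)=x_0+\omega(x-x_0)$ for some $x_0$, and $g'$ contains only powers $(x-x_0)^j$ with $j\equiv1\pmod d$. In particular, $x_0$ is the mean of the roots of $g'$, and it is real.

\emph{Step 3: a further element of $\mathcal F$.}
Let $g\in\mathcal F$, normalized so that $g'$ is monic of degree $r\ge1$. The algebra $\mathcal E$ contains
\[
D_{g'},\qquad[A,g'^2]=2D_{g'y},\qquad[D_{g'},D_{g'y}]=D_{g'y_1},\qquad[A,g'^2y]=D_{g'(2y^2+y_1)}.
\]
It is therefore invariant under
\[
\Theta_g=(\ad D_{g'})^3+5\ad D_{g'y}\,\ad D_{g'}+\ad D_{g'(6y^2-y_1)} .
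\]
For polynomials $b,c,k$, direct calculation gives
\begin{equation}\label{eq:bracket}
[D_c,\partial b\,\partial+k]=\partial(cb'-2c'b)\partial+ck'-\tfrac12(bc'')' .
\end{equation}
When the three terms of $\Theta_g$ act on $\partial^2$, the resulting coefficients $b$ are $-2$ times
\[
4y^3-6yy_1+\delta y_1,\qquad-10y^3-5yy_1,\qquad6y^3+11yy_1-\delta y_1 .
\]
These sum to zero. So $\Theta_g(\partial^2)$ is a polynomial, and
\[
\Theta_g(A)=\tfrac12\Theta_g(\partial^2)-\Theta_g(Q)\in\mathcal F .
\]
By \eqref{eq:bracket}, $\Theta_g(\partial^2)$ has degree at most $3r-5$. The three terms contribute to the coefficient of $x^{3r-5}$ the amounts $r(r-1)$ times
\[
-6(r^2-2),\qquad\tfrac52r(23r^2-39r+10),\qquad-\tfrac32(5r+1)(3r-2)(3r-4).
\]
Up to terms of lower degree, we obtain
\begin{align}
\Theta_g(\partial^2)&=-2r^2(r-1)^2(5r-4)\,x^{3r-5}+\cdots,\label{eq:theta1}\\
\Theta_g(x^l)&=l\big\{(l+r-1)(l+7r-2)+5r^2+r\big\}x^{l+3r-3}+\cdots .\label{eq:theta2}
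\end{align}
The first expression is zero for $r=1$. The leading coefficient in the second is positive for all $l\ge1$.

\emph{Step 4: the contradiction.}
The space $\mathcal F$ contains an element $g$ of degree at least three. We can take $h$ if $\deg h\ge3$, the polynomial $\Theta_h(A)$ if $\deg h=2$, and $[A,[A,h]]=h'Q'$ if $\deg h=1$. Repeating the operation $k\mapsto k'^2$ gives elements of arbitrarily large degree.

Let $\mathcal U$ be the span of $h$, $g$ and $\Theta_g(A)$. Choose $G\in\mathcal F$ whose degree exceeds all degrees in $\mathcal U$ by at least two. By Step~2, each element of $G+\mathcal U$ lies in some $\mathcal S(x_0,d)$. The point $x_0$ is the same for all of them, and $d$ divides $\deg G-2$. A real affine space is not a finite union of proper affine subspaces. Hence $\mathcal U\subset\mathcal S(x_0,d)$ for a single prime $d$.

Translate so that $x_0=0$. Grade $\Weyl_1$ modulo $d$, giving $x$ weight $1$ and $\partial$ weight $-1$. Then $\Theta_g$ preserves weights, and $\Theta_g(A)$ has components of weights $0$ and $2$ only.

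If $d=2$, then $h$ is even and $\Theta_g$ annihilates the odd part of $Q$. By \eqref{eq:theta2}, $Q$ is even, contrary to (c). If $d$ is odd, then $-2\not\equiv0,2\pmod d$. So $\frac12\Theta_g(\partial^2)=\Theta_g(Q_{-2})$, where $Q_{-2}$ is the component of $Q$ of weight $-2$. The left side has degree $3r-5$ by \eqref{eq:theta1}, since $r\ge2$. The right side is zero or has degree at least $3r-2$, by \eqref{eq:theta2}. This is again a contradiction.
\end{proof}

\begin{example}[Observation-dominated case]
The cubic sensor $f=0$, $h=x^3$ satisfies (c). So does every nonexplosive scalar polynomial system in which $h$ has odd degree at least three.

When $\deg h=p\ge2$ and (c) holds, the conclusion extends to all square-integrable priors, with the $L^2$ topology, and so to Gaussian priors. Indeed, (H2) then holds with $\eta=0$, and the proofs of \eqref{eq:garding} and Lemma~\ref{lem:smooth} are unchanged. For each path, $\pi_0\mapsto\sigma_{T/2}$ is therefore continuous from $L^2$ to $H_\eta$ for small $\eta>0$. Condition on $Y|_{[0,T/2]}$, rescale by $\sigma_{T/2}(1)$, and apply Theorem~\ref{thm:coupling} on $[T/2,T]$. By dominated convergence, the law of $\sigma_T$ is continuous in total variation, and one concludes as in Theorem~\ref{thm:feller}(i).
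\end{example}

\begin{example}[Drift-dissipative case in any dimension]
Let $f(x)=Fx-|x|^2x$ and $h(x)=x$ on $\R^n$, with an arbitrary matrix $F$. This includes the double-well model and the noisy Hopf normal form. The signal is nonexplosive, and (H2) holds with $p=3$ and $\eta<\frac14$. We verify (H3), so that Theorems~\ref{thm:coupling} and~\ref{thm:feller} apply.

Write $A=\frac12\sum D_i^2-Q$, with $D_i=\partial_i-f_i$ and $Q=\frac12|x|^6+\cdots$. The brackets $[D_i,D_j]$ are constants, and
\[
[A,x_i]=D_i,\qquad[A,D_i]=\sum_j[D_j,D_i]D_j+\partial_iQ .
\]
Thus $\mathcal E$ contains all derivatives of $Q$ of positive order. For a standard Gaussian vector $G$ we have $|x|^6=\frac1{15}\E(G\cdot x)^6$. So $q(\partial)|x|^6=8\,\E[q(G)(G\cdot x)^3]$ for every cubic form $q$, and this vanishes only if $\E q(G)^2=0$. The third derivatives of $|x|^6$ therefore span all cubic forms. Differentiating further, we find that $\mathcal E$ contains all polynomials of degree at most three.

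For a linear form $l$ we have $[[A,l^3],l^k]=3k|\nabla l|^2l^{k+1}$, so $\mathcal E$ contains all polynomials. The span of the principal symbols of $\mathcal E$, in the variables $(x,\zeta)$, is closed under Poisson brackets. It contains $x_ix_j$, and it contains $\zeta_i\zeta_j$ because of $(\ad A)^2(x_ix_j)$. These generate $\mathfrak{sp}_{2n}$, which acts irreducibly on the forms of each degree in $(x,\zeta)$. Since the span contains $x_1^k$ for all $k$, it contains every symbol. Induction on the order gives $\mathcal E=\Weyl_n$.
\end{example}

The last two examples complete the proof of Theorem~\ref{thm:scalar}.

\begin{example}[Counterexample: linear systems]\label{ex:linear}
Let $n=m=p=1$. Given $X_0=z$, the Kalman--Bucy filter is Gaussian, with a variance $P>0$ and a mean $\alpha z+\mu$, where $\alpha>0$. The likelihood of $z$ is the exponential of a quadratic polynomial $q(z)$. Hence (see also \cite{Makowski})
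\[
\pi_T(x)\propto\int\exp\Big(-\frac{(x-\alpha z-\mu)^2}{2P}+q(z)\Big)\pi_0(z)\,dz .
\]
By uniqueness of Laplace transforms, $\pi_T$ is Gaussian if and only if $\pi_0$ is. A Gaussian density with small variance is a limit in $\mathcal P_\eta$ of non-Gaussian densities, so (a) fails.
\end{example}

\begin{example}[Counterexample: reflection symmetry]\label{ex:symmetric}
Let $n=m=1$ and $p\ge2$, and let $h$ and $f'+f^2$ be even. The even and odd parts of $f$ satisfy $f_e'+2f_ef_o=0$, so $f_e$ is constant. The involution $\mathcal Ru(x)=e^{2f(0)x}u(-x)$ is the reflection conjugated by $\exp\int f$, and it commutes with every $A(y)$. It maps $H_{\eta+\kappa}$ into $H_\eta$ and $V_{\eta+\kappa}$ into $V_\eta$. By uniqueness, it commutes with $S^Y(T,0)$ on $C_c^\infty$.

Take a smooth density $\pi_0=\mathcal R\pi_0$ supported in $[-1,1]$. Then $\mathcal R\pi_T=\pi_T$ almost surely. Let $g=x\pi_0$, so that $\mathcal Rg=-g$. For the prior proportional to $\pi_0+\varepsilon g$, the conditional density fails to be $\mathcal R$-invariant exactly on the event $\{S^Y(T,0)g\ne0\}$. This event is open and does not depend on $\varepsilon$. It contains $Y=0$, because $S^0(t,0)$ is an analytic semigroup and hence injective. By \eqref{eq:kernel}, its probability has a positive limit as $\varepsilon\to0$, so (a) fails.
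\end{example}

\section{Conclusion}\label{sec:conclusion}

The growth order in the weighted framework of \cite{SZY} affects what a filter retains of its prior. A scalar linear filter always reveals whether the prior was Gaussian. For nonexplosive polynomial systems satisfying (H2) with $p\ge2$ and having full estimation algebra, no nonconstant function of the prior can be recovered with certainty at any positive time. Among nonexplosive scalar polynomial systems with nonconstant $h$, linearity and reflection symmetry are the only obstructions to the strong Feller property.

Three questions are left open. We have not shown that the laws of $\pi_T$ for two arbitrary priors are equivalent, which would seem to require a global controllability result. We do not know the optimal modulus in Theorem~\ref{thm:coupling}. Finally, the analogue of Theorem~\ref{thm:scalar} for $n\ge2$ must account for further obstructions, such as a splitting into independent subsystems.

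\appendix

\section{A Norris-type Inequality for Long Brackets}

Repeated use of Norris' lemma loses a fixed power at every bracket, which is too much for Section~\ref{sec:obs}. The following theorem treats all brackets together.

Let $E$ be a real vector space of dimension at most $d$, and let $\xi_1,\dots,\xi_m\in E$. Let $\sa,\sbb_1,\dots,\sbb_m$ be endomorphisms of $E$, with the $\sbb_i$ commuting, such that all words of length $N$ vanish. Here $d,N\ge2$. For a continuous path $Z:[0,1]\to\R^m$ with $Z_0=0$, put $G_r=\sum_kG_r^{(k)}$, with $G_r^{(k)}$ as in \eqref{eq:G}. For $\ell\in E^*$, put $|\ell|_*=\max_{w,i}|\ell(w\xi_i)|$, where the empty word is included.

\begin{theorem}\label{thm:norris}
There is $C=C(m)$ such that the closed set of paths $Z$ for which
\[
|\ell|_*\le(dN)^{CN}\max_i\max_{0\le r\le1}|\ell(G_r\xi_i)|\qquad\text{for all }\ell\in E^*
\]
has Wiener measure at least $\frac12$.
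\end{theorem}

\begin{proof}
The maps $\ell\mapsto\ell\sa$ and $\ell\mapsto\ell\sbb_i$ do not increase the seminorm $|\cdot|_*$. Moreover, $\widehat G_r=G_re^{-Z_r\cdot\sbb}$ solves $\widehat G'=\widehat G\,e^{Z\cdot\sbb}\sa\,e^{-Z\cdot\sbb}$. Choose $M=M(m)$ with $\Prob(\|Z\|_\infty\le M)\ge\frac34$. By Gronwall's inequality, there is $C_*=C_*(m)$ such that
\begin{equation}\label{eq:equiv}
C_*^{-1}|\ell|_*\le|\ell G_r|_*\le C_*|\ell|_*\qquad\text{if }\sup_{q\le r}|Z_q|\le M .
\end{equation}

\emph{Step 1: a lower bound in $L^2$.}
By It\^o's formula, $dG=G\tilde\sa\,dr+\sum_iG\sbb_i\,dZ^i$, with $\tilde\sa=\sa+\frac12\sum\sbb_i^2$. So $\ell(G_r\xi_i)$ has a Wiener chaos expansion of degree less than $N$. In terms of the time gaps $r_0+\dots+r_k=r$, its kernels are the polynomials
\[
P(r_0,\dots,r_k)=\ell\big(e^{r_0\tilde\sa}\sbb_{i_1}e^{r_1\tilde\sa}\cdots\sbb_{i_k}e^{r_k\tilde\sa}\xi_i\big),\qquad k<N,
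\]
which have total degree less than $N$. By orthogonality, for every integer $J\ge1$ and every such kernel,
\[
\int_0^{1/J}\E|\ell(G_r\xi_i)|^2\,dr\ge\int_{[0,1/(JN)]^{k+1}}P^2 .
\]
For a polynomial of total degree at most $N$ in at most $N$ variables, each coefficient is bounded by $C^N$ times the $L^2$ norm on the unit cube. To see this, expand in products of orthonormal Legendre polynomials. There are at most $4^N$ such products, and the moduli of the coefficients of each sum to at most $C^N$.

The coefficients of $P$ are $\ell(\tilde\sa^{n_0}\sbb_{i_1}\cdots\sbb_{i_k}\tilde\sa^{n_k}\xi_i)/\prod n_j!$. Every word of length less than $N$ in $\sa,\sbb_i$ is a combination of words in $\tilde\sa,\sbb_i$, with coefficients of total modulus at most $C^N$. Rescaling the cube, we find an index $i$ and a time $r\le1/J$ with
\[
\|\ell(G_r\xi_i)\|_{L^2(\Prob)}\ge(JN)^{-CN}|\ell|_* .
\]

\emph{Step 2: one linear form.}
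The Carbery--Wright inequality \cite[Theorem 8]{CW} states that a nonzero polynomial $F$ of degree at most $N$ in Gaussian variables satisfies
\[
\Prob\big(|F|\le\varepsilon\|F\|_{L^2}\big)\le CN\varepsilon^{1/N},
\]
with an absolute constant $C$. By approximation in $L^2$, it holds for finite chaos expansions of degree at most $N$. Take $\varepsilon=(2CN)^{-N}$. With Step~1, this gives a constant $C_1$ such that, whenever $|\ell|_*\ge C_*^{-1}$,
\begin{equation}\label{eq:half}
\Prob\Big(\max_i\max_{r\le1/J}|\ell(G_r\xi_i)|\le\delta\Big)\le\frac12,\qquad\delta:=(JN)^{-C_1N}.
\end{equation}
Now let $|\ell|_*=1$. We have $G_{j/J+r}=G_{j/J}G_r'$, where $G'$ is a copy of $G$ independent of the past. As long as $|Z|\le M$, estimate \eqref{eq:equiv} allows us to apply \eqref{eq:half} conditionally to $\ell G_{j/J}$. Doing so for $j=0,\dots,J-1$ gives
\[
\Prob\Big(\|Z\|_\infty\le M,\ \max_i\max_{r\le1}|\ell(G_r\xi_i)|\le\delta\Big)\le2^{-J}.
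\]

\emph{Step 3: all linear forms.}
The set $\{|\ell|_*=1\}$ has a $\delta/(2C_*)$-net for $|\cdot|_*$ with at most $(6C_*/\delta)^d$ elements. Take $J=C_2(dN)^2$, with an integer $C_2$ so large that $(6C_*/\delta)^d\,2^{-J}\le\frac14$. With probability at least $\frac12$, we have $\|Z\|_\infty\le M$, and the maximum above exceeds $\delta$ for every element of the net. By \eqref{eq:equiv}, it then exceeds $\delta/2\ge(dN)^{-CN}$ for every $\ell$ with $|\ell|_*=1$.
\end{proof}

\end{document}
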